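# Field theory for signal detection in nearly continuous spectra: resonances and the exact large-$N$ solution of the quartic and sextic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahoche, Ousmane Samary and Tamaazousti attach to a covariance matrix a scalar field theory whose momenta are computed from the eigenvalues and conserved at each vertex. These momenta do not form a lattice, and we ask what the conservation law then does. For potentials of degree four or six and $N$ bounded momenta, we prove that the Hartree free energy per mode is asymptotically exact if and only if the number of conserving quadruples is $o(N^3)$. This holds at every coupling and in both phases. The condition is almost surely satisfied by data with a density, and it yields the limiting phase diagram. The region of unbroken symmetry determines the limiting momentum distribution. For Gaussian data with finitely many spikes and proportionally more samples than variables, this region is unchanged up to the Baik–Ben Arous–Péché threshold and shrinks strictly beyond it. Up to the threshold, the quartic transition is first order at every coupling. Beyond it, a line of continuous transitions appears and ends at an explicit tricritical point.

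**Key words:** Field theory, Hartree approximation, additive energy, phase transition, signal detection.

## I. Introduction

In ordinary field theory, the set of momenta plays two roles. Its density fixes the power counting, and its group structure tells which modes can scatter into each other. Both come from the same background space, so there is rarely a reason to separate them.

Data analysis gives such a reason. Building on the analogy between coarse-graining and principal component analysis proposed in [2], the authors of [1] obtain momenta from the eigenvalues of a covariance matrix, and call an interaction local when it conserves them. They study this model with the renormalization group (RG) in the local potential approximation (LPA), where only the density of momenta enters. For Marchenko–Pastur (MP) noise they observe a flow resembling the Wilson–Fisher one. They also find numerically that a signal reduces the region $\mathcal R_0$ of couplings where the symmetry is restored, and they argue for an intrinsic detection threshold. The companion paper [3] leaves open the order of the transition and its possible use for detection. The programme has since been extended to signals of extensive rank [4, 5], still within approximation schemes.

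However, a sum of three empirical momenta has no reason to be another one. We therefore ask: *how does the theory depend on the arithmetic of its momenta, and what is it for an actual data spectrum?*

For potentials of degree four or six and bounded momenta, the answer is governed by the normalized number $\mathcal E$ of conserving quadruples. The error of the Hartree approximation lies between $c\,\mathcal E^2$ and $C\mathcal E^{1/30}$ (Theorem 1). Data with a density have $\mathcal E\le 3/N$. For spiked Gaussian data, $\mathcal E$ still tends to zero after any displacement of the momenta that is small compared with the level spacing (Proposition 2). We can then describe the symmetric region without approximating the flow (Theorem 2). For finitely many spikes in Gaussian noise, the threshold anticipated in [1] exists and equals the Baik–Ben Arous–Péché (BBP) threshold [6]. Crossing it changes the order of the quartic transition at weak coupling (Theorem 3).

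Let us place these results among earlier ones. The Hartree, or Gaussian variational, approximation is classical [7, 8]. So is its first-order transition, usually regarded as an artefact for a one-component field. Related formulas are exact for $O(N)$ models at large $N$ [9], and the Gaussian behaviour of trigonometric sums with few resonances is also classical [10]. Here we need that behaviour under a Gibbs weight of size $e^{O(N)}$, assuming only $\mathcal E\to0$.

General theorems justify the naive mean-field approximation when the gradient has low complexity [11, 12], when the interaction is quadratic with small Hilbert–Schmidt norm [13], or for suitable log-concave measures [14]. Gaussian variational approximations have been controlled around a dominant mode [15]. Our actions need not satisfy any of these assumptions. We prove instead a criterion on third derivatives, which requires no convexity (Proposition 1). It combines conditioning on a noisy observation, as in [16, 17], with the inverse heat flow. The use of a large Gaussian noise to control a polynomial was suggested by [18].

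Section II defines the model and states the main theorem. Section III proves it and derives the phase diagram. Section IV summarizes the results and their limits. Two technical proofs are given in the appendices.

## II. Momentum conservation on a data spectrum

### A. The model

Let $X$ be a $P\times n$ data matrix, and suppose that $\mathcal C=X^TX/P$ has eigenvalues $\lambda_0>\dots>\lambda_{n-1}>0$. The momenta of [1] are
$$p_\mu=\sqrt{1/\lambda_\mu-1/\lambda_0},\qquad \Lambda=\{0,\pm p_1,\dots,\pm p_{n-1}\}.\tag{1}$$
More generally, let $\Lambda$ be any finite symmetric subset of $[-\sqrt B,\sqrt B]$ containing $0$, and put $N=|\Lambda|$. The action is
$$S=\frac12\sum_{p\in\Lambda}(p^2+u_2)\psi(p)\psi(-p)+\sum_{l=2,3}\frac{u_{2l}}{(2l)!\,N^{l-1}}\sum_{k_1,\dots,k_{2l}\in\Lambda}\delta_{0,\sum_\alpha k_\alpha}\prod_\alpha\psi(k_\alpha).\tag{2}$$
As in Definition 1 of [1], $\delta$ is the Kronecker delta. We impose the usual reality condition $\psi(-p)=\overline{\psi(p)}$. The couplings satisfy $u_6>0$, or $u_6=0<u_4$.

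**Definition 1.** The *resonance density* of $\Lambda$ is its normalized additive energy,
$$\mathcal E=N^{-3}\,\#\{(k_1,k_2,k_3,k_4)\in\Lambda^4:\ k_1+k_2+k_3+k_4=0\}\in(0,1].$$

In orthonormal real coordinates $g\in\mathbb R^N$ for $\psi$, we have
$$\phi(x):=N^{-1/2}\sum_p\psi(p)e^{ipx}=v(x)\cdot g,\qquad v(x)=N^{-1/2}\big(1,\sqrt2\cos px,\sqrt2\sin px\big)_{p>0}.$$
We write $\int dx$ for the mean value over $x\in\mathbb R$. Equivalently, $dx$ is the Haar probability measure on the compact group obtained as the closure of $\{(e^{ipx})_{p\in\Lambda}:x\in\mathbb R\}$. With $D(x)=N^{-1}\sum_pe^{ipx}$,
$$|v|=1,\quad N\!\int vv^T=\mathbb 1,\quad v(x)\cdot v(y)=D(x-y),\quad N\!\int D^2=1,\quad N\!\int D^4=\mathcal E.\tag{3}$$
Setting $\mathcal K=\mathrm{diag}(p^2)$ and $V=u_2\phi^2/2+u_4\phi^4/4!+u_6\phi^6/6!$, the action and the free energy per mode are
$$S(g)=\tfrac12\,g\cdot\mathcal Kg+N\!\int V(\phi(x))\,dx,\qquad F_\Lambda(V)=-\frac1N\log\int e^{-S(g)}\frac{dg}{(2\pi)^{N/2}}.\tag{4}$$

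To allow for a source, we let $V$ be any real polynomial of degree $d\in\{4,6\}$ with positive leading coefficient. In Theorem 1 and its proof, the positive constants $c,C$ depend only on $V$ and $B$.

### B. Hartree framework

For a probability measure $\rho$ on $[0,B]$ and $q>0$, define
$$V_q(m)=\mathbb E\,V(m+\sqrt q\,\zeta),\qquad I_\rho(q)=\frac12\sup_{z>0}\Big[\int\log(\epsilon+z)\,\rho(d\epsilon)-zq\Big],$$
where $\zeta$ is a standard normal variable. The Hartree free energy is
$$H_\rho(V)=\min_{m\in\mathbb R,\ q>0}\big[V_q(m)+I_\rho(q)\big].\tag{5}$$

Let $G_\rho(z)=\int(\epsilon+z)^{-1}\rho(d\epsilon)$ and $q_c=G_\rho(0^+)\le\infty$. Put $z_\rho(q)=G_\rho^{-1}(q)$ for $q<q_c$, and $z_\rho(q)=0$ otherwise. Then $I_\rho$ is convex, and
$$I_\rho'=-\frac{z_\rho}2,\qquad z_\rho(q)\le\frac1q,\qquad 0\le I_\rho(q)+\frac{1+\log q}{2}\le\frac{Bq}2.\tag{6}$$
For the last two bounds, take $z=1/q$, and use $\log y\le qy-1-\log q$.

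Since $V\ge\phi^2-C$, it follows that $|H_\rho|\le C$. It also follows that the minimizers in (5) lie in a compact subset of $\mathbb R\times(0,\infty)$. This subset can be chosen independently of $\rho$, and locally uniformly in the coefficients of $V$ at fixed degree.

The empirical measure $\rho_\Lambda=N^{-1}\sum_p\delta_{p^2}$ has an atom at zero, so its $q_c$ is infinite.

**Theorem 1.** *Let $V$ be a polynomial of degree four or six with positive leading coefficient, and let $B>0$. There are $c,C>0$ such that, for every finite symmetric $\Lambda\subset[-\sqrt B,\sqrt B]$ containing $0$,*
$$\boxed{\,c\,\mathcal E^{2}\ \le\ H_{\rho_\Lambda}(V)-F_\Lambda(V)\ \le\ C\,\mathcal E^{1/30}.\,}$$

By the theorems of Balog–Szemerédi–Gowers and Freiman [19, Chs. 2 and 5], the bound $\mathcal E\ge\eta$ implies that $c_\eta N$ of the momenta lie in a generalized arithmetic progression of rank at most $C_\eta$ and size at most $C_\eta N$. A correction to Hartree theory can therefore survive only if a positive fraction of the momenta fills a piece of a lattice.

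We normalize the entropy of a density $\nu$ as $\mathsf h(\nu)=-\int\nu\log\nu-\frac N2\log2\pi$. A Gaussian with covariance $\Sigma$ then has $\mathsf h=\frac12(N+\log\det\Sigma)$. Moreover,
$$NF_\Lambda=\min_\nu\,[\mathbb E_\nu S-\mathsf h(\nu)],$$
and the minimum is attained at the Gibbs measure.

Let $\gamma_{m,q}$ be the Gaussian with mean $\sqrt N m\,e_0$ and covariance $(\mathcal K+z)^{-1}$, where $e_0$ is the zero mode and $z=z_{\rho_\Lambda}(q)$. Under this law each $\phi(x)$ is $\mathcal N(m,q)$, and
$$N^{-1}\big[\mathbb E_{\gamma_{m,q}}S-\mathsf h(\gamma_{m,q})\big]=V_q(m)+I_{\rho_\Lambda}(q).\tag{7}$$
The following lemma, proved in Appendix A, shows that inhomogeneous Gaussians do no better.

**Lemma 1.** *For every positive definite $\Sigma$, with $q(x)=v(x)\cdot\Sigma v(x)$,*
$$\frac1{2N}\big[\operatorname{tr}\mathcal K\Sigma-\log\det\Sigma-N\big]\ge\int I_{\rho_\Lambda}(q(x))\,dx.$$

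## III. From resonances to the phase diagram

### A. Solving the model

#### 1. Generalities

We first show that a polynomial action with small third derivatives defines a mixture of nearly Gaussian measures, at a small cost in entropy. Below, $W_2$ is the quadratic Wasserstein distance and $\|\cdot\|$ is the Hilbert–Schmidt norm.

**Proposition 1.** *Let $S$ be a polynomial on $\mathbb R^N$ that grows at least quadratically at infinity. Let $g\sim\nu\propto e^{-S}$, and let $Z$ be an independent standard Gaussian vector. Put*
$$M=\mathbb E|g|^2,\qquad \tilde S_t=e^{-t\Delta/2}S,\qquad \tau_t=\mathbb E\big\|\nabla^3\tilde S_t(g+\sqrt tZ)\big\|^2.$$
*For every $T>0$ there are $t\in[T,2T]$ and a decomposition $\nu=\mathbb E\,\nu_y$ such that*
$$\mathsf h(\nu)-\mathbb E\,\mathsf h(\nu_y)\le\frac Mt,\qquad \mathbb E\,W_2^2(\nu_y,\gamma_y)\le3\,t\,M^{3/4}\tau_t^{1/4}.$$
*Here $\gamma_y$ is the Gaussian with the same mean $m_y$ and covariance $\Sigma_y$ as $\nu_y$.*

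*Proof.* Let $Z'$ be a further independent copy of $Z$. Set $Y=g+\sqrt tZ$ and $Y'=g+\sqrt tZ'$, and let $\nu_y$ be the law of $g$ given $y=(Y,Y')$.

*Entropy and choice of $t$.* The average $(Y+Y')/2$ is a sufficient statistic, with noise precision $s=2/t$. The entropy difference is the mutual information of this Gaussian channel. It is at most $\frac12\log\det(\mathbb 1+s\operatorname{Cov}g)\le M/t$.

We also use the standard identity $\frac d{ds}\mathbb E\operatorname{tr}\Sigma_y=-\mathbb E\operatorname{tr}\Sigma_y^2$ for this channel [16, 17]. Since $\mathbb E\operatorname{tr}\Sigma_y\le M$, integration over $s\in[1/T,2/T]$ gives a $t\in[T,2T]$ with
$$\mathbb E\operatorname{tr}\Sigma_y^2\le tM.\tag{8}$$

*The conditional score is nearly affine.* Write $\tilde S=\tilde S_t$ and
$$r=\nabla\tilde S(Y)+\nabla^2\tilde S(Y')(g-Y)-\nabla S(g).$$
Then
$$r=\big[\nabla\tilde S(Y)-\nabla S(g)-\sqrt t\,\nabla^2S(g)Z\big]-\sqrt t\,\big[\nabla^2\tilde S(Y')-\nabla^2S(g)\big]Z.\tag{9}$$
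By the definition of $\tilde S$, we have $\mathbb E[\nabla^l\tilde S(Y)\mid g]=\nabla^lS(g)$ for every $l$. The Gaussian Poincaré inequality therefore gives
$$\mathbb E\|\nabla^2\tilde S(Y)-\nabla^2S(g)\|^2\le t\tau_t.$$

Given $g$, the first bracket in (9) is centred, and its gradient in $Z$ is $\sqrt t\,[\nabla^2\tilde S(Y)-\nabla^2S(g)]$. By the Poincaré inequality again, its second moment is at most $t^2\tau_t$. The second term of (9) obeys the same bound, because $Z$ is independent of $(g,Y')$. Thus $\mathbb E|r|^2\le4t^2\tau_t$.

The score of $\nu_y$ is
$$\nabla\log\nu_y=-\nabla S(g)-(2g-Y-Y')/t.$$
For fixed $y$, it differs from $r$ by an affine function of $g$. Integration by parts shows that its orthogonal projection onto affine functions in $L^2(\nu_y)$ is $-\Sigma_y^{-1}(g-m_y)$. Hence the Fisher information matrix of $\nu_y$ has the form
$$J_y=\Sigma_y^{-1}+R_y,\qquad R_y\succeq0,\qquad\mathbb E\operatorname{tr}R_y\le4t^2\tau_t.$$

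*From the score to transport.* Stam's inequality [20], after the linear change of variables that makes the Fisher matrix the identity, reads $\mathsf h(\nu_y)\ge\frac12(N-\log\det J_y)$. Let $s_i$ be the singular values of $R_y^{1/2}\Sigma_y^{1/2}$. Since $\log(1+s_i^2)\le s_i$,
$$\mathrm{KL}(\nu_y|\gamma_y)=\mathsf h(\gamma_y)-\mathsf h(\nu_y)\le\tfrac12\sum_i\log(1+s_i^2)\le\tfrac12\sqrt{\operatorname{tr}R_y\,\operatorname{tr}\Sigma_y}.$$
Consequently $\mathbb E\,\mathrm{KL}(\nu_y|\gamma_y)\le t\sqrt{M\tau_t}$.

Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian [21] gives a coupling $(g,g')$ of $\nu_y$ and $\gamma_y$ with
$$\mathbb E_y|\Sigma_y^{-1/2}(g-g')|^2\le2\,\mathrm{KL}(\nu_y|\gamma_y).$$
Every coupling also satisfies $\mathbb E_y|\Sigma_y^{1/2}(g-g')|^2\le4\operatorname{tr}\Sigma_y^2$. By Cauchy–Schwarz,
$$W_2^2(\nu_y,\gamma_y)\le\big(8\,\mathrm{KL}(\nu_y|\gamma_y)\operatorname{tr}\Sigma_y^2\big)^{1/2}.$$
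Averaging over $y$ and using (8) finishes the proof. ∎

#### 2. Few resonances: the upper bound

Write $H=H_{\rho_\Lambda}(V)$ and $I=I_{\rho_\Lambda}$. Under the Gibbs measure of (4), the identity $\mathbb E[g\cdot\nabla S]=N$ gives $\mathbb E\int\phi V'(\phi)\le1$. Hence
$$\mathbb E\int\phi^d\le C,\qquad M\le CN.\tag{10}$$

Since $|v|=1$, the operator $e^{-t\Delta/2}$ replaces $V$ by $\tilde V=e^{-t\partial^2/2}V$ and adds a constant to the kinetic term. Put $f(x)=\tilde V'''(v(x)\cdot Y)$. By (3) and Cauchy–Schwarz,
$$\|\nabla^3\tilde S(Y)\|^2=N^2\!\iint f(x)f(x')D(x-x')^3\le N^2\!\int|D|^3\int f^2\le N\sqrt{\mathcal E}\int f^2.$$
For $t\ge1$ we have $|\tilde V'''(u)|\le C(|u|+\sqrt t)^{d-3}$. As $2(d-3)\le d$, the bound (10) yields $\tau_t\le CNt^3\sqrt{\mathcal E}$.

Apply Proposition 1 with $T=\mathcal E^{-1/30}\ge1$. It gives
$$\mathbb E\,W_2^2(\nu_y,\gamma_y)\le CN\,t^{7/4}\mathcal E^{1/8}.\tag{11}$$
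We have $\mathsf h(\nu_y)\le\mathsf h(\gamma_y)$ and $\mathbb E_y[g\cdot\mathcal Kg]\ge\operatorname{tr}\mathcal K\Sigma_y$. The entropy bound and Lemma 1 therefore imply
$$F_\Lambda\ge\mathbb E\int\big[\mathbb E_yV(\phi(x))+I(q_y(x))\big]dx-\frac Ct,\qquad q_y=v\cdot\Sigma_yv.\tag{12}$$

Let $\xi$ be a real random variable with mean $m$ and variance $q>0$, at $W_2$-distance $w$ from $\mathcal N(m,q)$. We claim that
$$\mathbb E V(\xi)+I(q)\ge H-Cw.\tag{13}$$
We may assume that the left side is at most $H$. Then $V\ge\phi^2-C$ and (6) bound $|m|$ and $q$, hence also $w$, by a constant. Couple $\xi$ optimally with $\xi'\sim\mathcal N(m,q)$. Since $V''\ge-C$,
$$\mathbb EV(\xi)\ge V_q(m)-\big(\mathbb EV'(\xi')^2\big)^{1/2}w-Cw^2\ge V_q(m)-Cw,$$
which proves (13).

Apply (13) to $\phi(x)$ under $\nu_y$, and call the distance $w_y(x)$. Projecting an optimal coupling on $v(x)$ and using (3) gives $\int w_y^2\le W_2^2(\nu_y,\gamma_y)/N$. Equations (11) and (12) now yield
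$$H-F_\Lambda\le C\,t^{7/8}\mathcal E^{1/16}+C/t\le C\,\mathcal E^{1/30}.$$

#### 3. Many resonances: the lower bound

We improve on the best Gaussian by a random shift, in the spirit of the Boué–Dupuis formula [22].

Let $(m,q)$ minimize (5) for $\rho_\Lambda$, and put $z=z_{\rho_\Lambda}(q)$. By (6), $z\le C$. Hence $(\mathcal K+z)^{-1}\succeq2b\,\mathbb 1$ for a constant $b>0$. Define
$$U(\phi)=V(\phi)-\tfrac z2(\phi-m)^2,\qquad \mathcal W(g)=N\!\int U(\phi(x))\,dx.$$
Then $\gamma=\gamma_{m,q}$ is proportional to $e^{-(S-\mathcal W)}$, and (7) gives
$$N(H-F_\Lambda)=\mathbb E_\gamma\mathcal W+\log\mathbb E_\gamma e^{-\mathcal W}.$$

Split $g\sim\gamma$ into independent Gaussians, $g=g_1+\sqrt bZ$ with $Z$ standard, and put $\phi_1=v\cdot g_1$. Let
$$\xi=\mathbb E[\nabla\mathcal W(g)\mid g_1]=N\!\int U_b'(\phi_1(x))\,v(x)\,dx,\qquad\sigma^2=\mathbb E|\xi|^2/N.$$
Here $U_b$ is the Gaussian smoothing of $U$ with variance $b$. Bessel's inequality gives $\sigma^2\le\mathbb E\int U_b'(\phi_1)^2\le C$.

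Shifting $Z$ by $-s\xi/\sqrt b$ costs a relative entropy $s^2N\sigma^2/2b$. By the Gibbs variational principle,
$$N(H-F_\Lambda)\ge\mathbb E[\mathcal W(g)-\mathcal W(g-s\xi)]-\frac{s^2N\sigma^2}{2b}.$$
The term linear in $s$ equals $sN\sigma^2$.

The field $\eta(x)=v(x)\cdot\xi$ is stationary, so $\mathbb E\eta(x)^2=\sigma^2$ for every $x$. It is a polynomial of degree at most five in Gaussian variables. By hypercontractivity [23], its $L^r$ norm is at most $(r-1)^{5/2}\sigma$ for $r\ge2$. Thus $\mathbb E|U^{(l)}(\phi)\eta^l|\le C\sigma^2$ for $2\le l\le d$, and for $0<s\le1$,
$$H-F_\Lambda\ge(s-Cs^2)\sigma^2.$$
A small constant $s$ gives $H-F_\Lambda\ge c\sigma^2$.

It remains to bound $\sigma^2$ from below. Let $\Gamma(x)$ be the covariance function of $\phi_1$. Expand $U_b'(\phi_1)$ in Wick powers of $\phi_1-m$, with coefficients $\alpha_l$. Then
$$\sigma^2=\sum_{l=0}^{d-1}l!\,\alpha_l^2\ N\!\int D\,\Gamma^l.$$
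Both $D$ and $\Gamma-bD$ have nonnegative Fourier coefficients, so $\int D\,\Gamma^l\ge b^l\int D^{l+1}\ge0$. The number $\alpha_{d-1}$ is the leading coefficient of $V'$. Therefore $\sigma^2\ge cN\int D^d$.

For $d=4$, we have $N\int D^4=\mathcal E\ge\mathcal E^2$. For $d=6$, Cauchy–Schwarz and (3) give $N\int D^6\ge\mathcal E^2$. This completes the proof of Theorem 1. ∎

#### 4. Resonances of empirical spectra

By the *spiked model* we mean the following data:

- The rows of $X$ are independent with law $\mathcal N(0,\mathbb 1+\Theta)$.
- The matrix $\Theta\succeq0$ has fixed rank and fixed nonzero eigenvalues. Its largest eigenvalue is $\theta\ge0$.
- The ratio $n/P$ tends to $\kappa\in(0,1)$.

Almost surely, the spectrum converges to the MP law, the smallest eigenvalue tends to $(1-\sqrt\kappa)^2$, and [24]
$$\lambda_0\to\ell(\theta)=\begin{cases}(1+\sqrt\kappa)^2,&\theta\le\sqrt\kappa,\\(1+\theta)(1+\kappa/\theta),&\theta>\sqrt\kappa.\end{cases}\tag{14}$$

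A *$\delta$-perturbation* of (1) is a set $\Lambda'=\{0,\pm p'_\mu\}$ with distinct $p'_\mu>0$ and $|p'_\mu-p_\mu|\le\delta$. Let $\mathcal E_\delta$ be the largest resonance density of such a set.

**Proposition 2.**

*(a) If $X$ has a density and $P\ge n$, then $\mathcal E\le3/N$ almost surely.*

*(b) In the spiked model, if $n\delta_n\to0$, then $\mathcal E_{\delta_n}\to0$ almost surely. If $\delta_n=\eta/n$ with $\eta>0$ fixed, then $\liminf\mathcal E_{\delta_n}>0$ almost surely.*

*Proof of (a).* The eigenvalues have a joint density, and hence so does $(p_1,\dots,p_{n-1})$. These numbers are therefore almost surely linearly independent over $\mathbb Q$. Every conserving quadruple then splits into two opposite pairs, and there are at most $3N^2$ such quadruples. ∎

Part (b) is proved in Appendix B. It shows that the conclusion does not depend on knowing the eigenvalues with infinite precision.

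### B. The symmetric and the broken phase

#### 1. The symmetric region

Consider a sequence of sets $\Lambda\subset[-\sqrt B,\sqrt B]$ with $\mathcal E\to0$ and $\rho_\Lambda\to\rho$ weakly.

The bracket defining $I_\rho$ has slope at least $-q$ in $z$, and it decreases for $z>1/q$. Restricting it to $z\in[\delta,\delta+1/q]$ thus changes $I_\rho$ by at most $q\delta/2$, whatever the measure. It follows that $I_{\rho_\Lambda}\to I_\rho$ locally uniformly. Theorem 1 then gives $F_\Lambda(V)\to H_\rho(V)$.

For the even potential of (2), add a source term $-j\phi$ and define the vacuum expectation value
$$m_*=\lim_{j\downarrow0}\ \liminf_{N\to\infty}\ \langle\psi(0)\rangle_j/\sqrt N.$$
The function $F_\Lambda(V-j\phi)$ is concave in $j$, with derivative $-\langle\psi(0)\rangle_j/\sqrt N$. So $-m_*$ is the right derivative of $H_\rho(V-j\phi)$ at $j=0$. By the envelope theorem, $m_*$ is the largest $m$ among the minimizers of (5).

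The exact counterpart of the region studied in [1] is
$$\mathcal R(\rho)=\{(u_2,u_4,u_6):m_*=0\}.$$
We also put $\beta_\rho=\int\epsilon^{-2}\rho(d\epsilon)\in(0,\infty]$.

**Theorem 2.** *For probability measures on $[0,B]$, the following statements hold.*

*(a) If $G_{\rho_1}\le G_{\rho_2}$ on $(0,\infty)$, then $\mathcal R(\rho_1)\subset\mathcal R(\rho_2)$.*

*(b) Let $u_6=0$ and fix $u_4>0$. There is a finite $u_2^c$ such that $m_*>0$ for $u_2<u_2^c$ and $m_*=0$ for $u_2>u_2^c$. If $u_4\beta_\rho\le1$, then $m_*$ is continuous at $u_2^c$, and $u_2^c=-u_4q_c/2$. If $u_4\beta_\rho>1$, then $m_*$ jumps at $u_2^c$.*

*(c) If $\rho_1\ne\rho_2$, their values of $u_2^c$ differ for all sufficiently large $u_4$. In particular, $\mathcal R(\rho)$ determines $\rho$.*

*Proof of (a).* Let $Q$ be the set of $q>0$ for which $V_q$ has a nonzero global minimizer. We have
$$V_q(m)-V_q(0)=\frac{a_2}2m^2+\frac{a_4}{4!}m^4+\frac{u_6}{6!}m^6,$$
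where $a_4=u_4+u_6q/2$ and $a_2=u_2+u_4q/2+u_6q^2/8$.

If $u_6=0$, then $q\notin Q$ exactly when $a_2\ge0$. If $u_6>0$, the number $A=u_6a_2-a_4^2/2$ does not depend on $q$. In that case $q\notin Q$ exactly when
$$\big(a_4<0\ \text{ and }\ A>a_4^2/8\big)\qquad\text{or}\qquad\big(a_4\ge0\ \text{ and }\ A\ge-a_4^2/2\big).$$
In both cases the property $q\notin Q$ persists as $q$ increases. So the symmetry is broken exactly when the smallest minimizer of $q\mapsto\min_mV_q(m)+I_\rho(q)$ belongs to $Q$.

The hypothesis gives $z_{\rho_1}\le z_{\rho_2}$, so $I_{\rho_1}-I_{\rho_2}$ is nondecreasing. The smallest minimizer for $\rho_1$ is therefore at most the one for $\rho_2$. Symmetry breaking for $\rho_2$ thus implies symmetry breaking for $\rho_1$.

*Proof of (b).* Put $a=-2u_2/u_4$ and $y=a-q$. The minimum of $V_q$ is attained at $m^2=3y_+$. Up to a constant, it remains to minimize
$$\Phi_a(y)=I_\rho(a-y)+\frac{u_4}8\big(y_-^2-2y_+^2\big),\qquad y<a.$$
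Let $y^*(a)$ be the largest minimizer, so that $m_*^2=3\,y^*(a)_+$.

For $a'>a$, the function $\Phi_{a'}-\Phi_a$ is nonincreasing, by convexity of $I_\rho$. Hence $y^*$ is nondecreasing. It is upper semicontinuous by compactness, and therefore right-continuous.

For $a\le0$ we have $y^*<0$. For $a>0$, convexity and (6) give
$$\min_{y\le0}\Phi_a(y)-\Phi_a(0)\ge-\frac1{2u_4a^2},\qquad\Phi_a(a/2)-\Phi_a(0)\le\frac{\log2}2-\frac{u_4a^2}{16}.$$
Thus $y^*>0$ when $a\ge3/\sqrt{u_4}$. The transition takes place at
$$a_*=\inf\{a:y^*(a)>0\}\in[0,3/\sqrt{u_4}].\tag{15}$$
By right-continuity $y^*(a_*)\ge0$, and the transition is continuous exactly when $y^*(a_*)=0$.

We now determine when $0$ is a minimizer.

- If $0<a<q_c$, it is not, because $\Phi_a'(0)=z_\rho(a)/2>0$.
- If $a>q_c$, then $\Phi_a>\Phi_a(0)$ for $y<0$, whereas $\Phi_a(y)=\Phi_a(0)-u_4y^2/4$ for small $y>0$. All minimizers are positive.
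- If $a=q_c<\infty$, then again $\Phi_a>\Phi_a(0)$ for $y<0$. For $y>0$,
$$2\Phi_a'(y)=z_\rho(q_c-y)-u_4y.$$
The first term is strictly convex in $y$, vanishes at $0$, and has slope $1/\beta_\rho$ there. So $0$ is the unique minimizer if $u_4\beta_\rho\le1$, and is not a minimizer otherwise.

If $u_4\beta_\rho>1$, then $0$ is never a minimizer, and the transition is a jump. If $u_4\beta_\rho\le1$, then $q_c\le\sqrt{\beta_\rho}$ is finite, $a_*=q_c$ and $y^*(a_*)=0$.

*Proof of (c).* The function $G_{\rho_1}-G_{\rho_2}$ is analytic at infinity and not identically zero. After exchanging the labels if necessary, it is negative for large $z$. Hence $z_{\rho_1}<z_{\rho_2}$ on some interval $(0,q_0]$.

Take $u_4>\max(B^2,25/q_0^2)$ and $a=a_*(\rho_2)$. Since $\beta_{\rho_2}\ge B^{-2}$, part (b) shows that $\Phi_a^{(2)}$ has a minimizer $y_2>0$.

Suppose that $\Phi_a^{(1)}$ has a minimizer $y_1\le0$. Stationarity and (6) give
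$$u_4|y_1|/2=z_{\rho_1}(a-y_1)\le1/(a+|y_1|).$$
Thus $|y_1|\le\sqrt{2/u_4}$, and (15) yields $a-y_1\le5/\sqrt{u_4}<q_0$. Consequently $\Phi_a^{(1)}-\Phi_a^{(2)}$ is strictly decreasing on $[y_1,y_2]$, and
$$\Phi_a^{(1)}(y_2)-\Phi_a^{(1)}(y_1)<\Phi_a^{(2)}(y_2)-\Phi_a^{(2)}(y_1)\le0.$$
This is a contradiction, so all minimizers of $\Phi_a^{(1)}$ are positive. By compactness this remains true for slightly smaller $a$. Hence $a_*(\rho_1)<a_*(\rho_2)$. ∎

#### 2. MP noise and the detection threshold

**Theorem 3.** *In the spiked model, the symmetric region is almost surely a deterministic set $\mathcal R_\theta$, depending only on $\theta$ and $\kappa$.*

*(a) For $\theta\le\sqrt\kappa$, it equals the region of pure noise. The quartic transition is first order for every $u_4>0$.*

*(b) For $\sqrt\kappa\le\theta<\theta'$, we have $\mathcal R_{\theta'}\subsetneq\mathcal R_\theta$.*

*(c) For $\theta>\sqrt\kappa$, the quartic transition is continuous if and only if*
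$$\boxed{\,u_4\le u_4^{\rm tri}=\frac{\theta^3(\theta^2-\kappa)}{(1+\theta)^2(\theta+\kappa)^2\big((1+\kappa)\theta+2\kappa\big)}.\,}$$
*In that case it takes place at $u_2^c=-u_4(1+\theta)(\theta+\kappa)/2\theta^2$.*

*The same conclusions hold for any $\delta_n$-perturbations of the momenta, with $\delta_n$ deterministic and $n\delta_n\to0$.*

*Proof.* Proposition 2 gives $\mathcal E\to0$, and the momenta are bounded. The limit $\rho_\theta$ is the law of $1/\lambda-1/\ell(\theta)$ when $\lambda$ follows the MP law $\mu$. A perturbation does not change this limit.

For $\theta\le\sqrt\kappa$, equation (14) gives $\rho_\theta=\rho_0$. This measure has a density of order $\sqrt\epsilon$ near zero, so $\beta_{\rho_0}=\infty$. Theorem 2(b) proves (a).

Beyond $\sqrt\kappa$, the function $\ell$ is strictly increasing. So $\rho_\theta$ is translated to the right and $G_{\rho_\theta}$ decreases. Theorem 2(a) gives the inclusion in (b), and Theorem 2(c) makes it strict.

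For $\theta>\sqrt\kappa$, the Stieltjes transform of the MP law gives $\int\frac{\lambda}{\ell-\lambda}\,\mu(d\lambda)=1/\theta$. Therefore
$$q_c=\int\frac{\mu(d\lambda)}{1/\lambda-1/\ell}=\frac\ell\theta,\qquad\beta_{\rho_\theta}=\frac{dq_c}{d(1/\ell)}=\ell^2\,\frac{(1+\kappa)\theta+2\kappa}{\theta(\theta^2-\kappa)}.$$
Inserting these values in Theorem 2(b) proves (c). ∎

## IV. Concluding remarks and open issues

For the momentum-conserving model with a quartic or sextic potential and bounded momenta, we have shown the following.

1. The Hartree free energy is asymptotically exact precisely when the resonance density tends to zero. This is the generic situation for data.
2. In that situation, every change of the limiting momentum distribution changes the symmetric region. An extensive-rank signal that deforms this distribution thus meets no threshold in the limit. This is consistent with the sensitivity reported in [4, 5].
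3. In the spiked Gaussian model, the reduction of the symmetric region observed in [1] does occur, and it starts exactly at the BBP point.
4. For Gaussian noise, the quartic model has a first-order transition, and no continuous transition of Wilson–Fisher type. A supercritical spike creates a line of continuous transitions. This settles, for the quartic model, the question raised in [3] about the order of the transition.

There is a simple heuristic reason for the difference with the LPA. That approximation gives the four-point vertex the same value at all momenta, with three contributing channels. On a generic spectrum, a loop contains of order $N$ terms only in a channel where the transferred momentum is exactly zero.

Our results concern the action (2). They say nothing about the site-local action $\sum_i\phi_i^4$ that also appears in [1]. Nor do they affect the use of canonical dimensions as statistics of an empirical spectrum. We have not imposed the additional infrared constraint that defines the subset $\varepsilon_0$ in [1].

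Several questions remain open. The exponents $2$ and $1/30$ in Theorem 1 do not match, and we do not expect the second to be optimal. We have not studied finite-size effects near the BBP point. Finally, moving the momenta to a grid at the level spacing produces a theory with a nonzero correction to Hartree. It would be interesting to know whether some choice of this kind has the three-dimensional critical behaviour suggested by power counting.

## Appendix A: Proof of Lemma 1

We adapt the Golden–Thompson–Symanzik bound [25]. Put $z(x)=z_{\rho_\Lambda}(q(x))$, a positive continuous function, and $A=N\int z\,vv^T$. We have
$$\operatorname{tr}(\mathcal K+A)\Sigma-\log\det\Sigma-N\ge\log\det(\mathcal K+A),\qquad\operatorname{tr}A\Sigma=N\!\int zq.$$
It therefore suffices to prove
$$\log\det(\mathcal K+A)\ge\int\log\det(\mathcal K+z(x))\,dx.\tag{A1}$$

By Carathéodory's theorem, we may replace $dx$ by a finitely supported probability measure $\sum_iw_i\delta_{x_i}$ that preserves $\int vv^T$, the matrix $A$ and the right side of (A1). The map $(Og)_i=\sqrt{Nw_i}\,v(x_i)\cdot g$ is then an isometry, and $A=O^T\hat zO$ with $\hat z=\mathrm{diag}(z(x_i))$.

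Let $\mathcal K_L=O\mathcal KO^T+L(\mathbb 1-OO^T)$. The matrix $\mathcal K+A$ is a compression of $\mathcal K_L+\hat z$. Eigenvalue interlacing and the Golden–Thompson inequality give, for $s>0$,
$$\operatorname{tr}e^{-s(\mathcal K+A)}\le\operatorname{tr}e^{-s(\mathcal K_L+\hat z)}\le\operatorname{tr}\big(e^{-s\mathcal K_L}e^{-s\hat z}\big).$$
As $L\to\infty$, we have $e^{-s\mathcal K_L}\to Oe^{-s\mathcal K}O^T$. Moreover, $N\,v(x)\cdot e^{-s\mathcal K}v(x)=\operatorname{tr}e^{-s\mathcal K}$ for every $x$. Hence
$$\operatorname{tr}e^{-s(\mathcal K+A)}\le\sum_iw_i\operatorname{tr}e^{-s(\mathcal K+z(x_i))}.$$
The formula $\log y=\int_0^\infty(e^{-s}-e^{-sy})\,ds/s$ now gives (A1). ∎

## Appendix B: Proof of Proposition 2(b)

Constants here depend on the parameters of the spiked model. Fix $L$ such that, almost surely, all eigenvalues lie in $[1/L,L]$ for large $n$. Let $\Omega_n$ be the event that they do.

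*Comparison with independent points.* For $\Theta=0$, the unordered variables $y_i=P\lambda_i/2$ have density
$$\mathcal Z^{-1}\prod_{i<j}|y_i-y_j|\prod_iy_i^ae^{-y_i},\qquad a=(P-n-1)/2,$$
and $a\ge1/2$ for large $n$. Let $s$ run over the $2n$ numbers $j/2$ and $a+(j-1)/2$, for $1\le j\le n$. The Laguerre form of Selberg's integral [26] is
$$\mathcal Z=\Gamma(3/2)^{-n}\prod_s\Gamma(1+s).$$

The numerator is largest when the $2y_i$ are the zeros of the Laguerre polynomial $L_n^{(\alpha)}$, with $\alpha=2a-1$. These zeros have sum $n(n+\alpha)$, product $\prod_j(j+\alpha)$ and discriminant $\prod_jj^j(j+\alpha)^{j-1}$ [27, §§6.7, 6.71]. The maximum is therefore $(2e)^{n/2}\prod_s(s/e)^s$.

Since $\Gamma(1+s)\ge\sqrt{2\pi s}\,(s/e)^s$, the density of the $y_i$ is at most $C^n/n!$. The density of the unordered $\lambda_i$ is thus at most $C^n$.

On $\Omega_n$, the likelihood ratio of the spiked model to pure noise is at most $\exp(PL\operatorname{rank}\Theta/2)\le C^n$. At fixed $\lambda_0$, we also have $|d\lambda_\mu/dp_\mu|=2p_\mu\lambda_\mu^2\le C$. Consequently, every permutation-invariant event $\mathcal A$ for $(p_1,\dots,p_{n-1})$ satisfies
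$$\mathbb P(\mathcal A\cap\Omega_n)\le C^n\,\mathbb P_{\rm unif}(\mathcal A),\tag{B1}$$
where $\mathbb P_{\rm unif}$ is the law of independent uniform points in $[0,\sqrt L]$.

*Below the level spacing.* Work under $\mathbb P_{\rm unif}$, and fix $\varepsilon>0$. Let $T_j$ count the triples $(k_1,k_2,k_3)$ from $\{0,\pm p_1,\dots,\pm p_{j-1}\}$ with
$$|p_j+k_1+k_2+k_3|\le4\delta_n.$$
Given the earlier points, $T_j$ has mean at most $Cn^3\delta_n$. Call $j$ bad if $T_j>\varepsilon n^2$. This has conditional probability at most $Cn\delta_n/\varepsilon$. For large $n$, the probability of at least $\varepsilon n$ bad indices is thus at most
$$2^n(Cn\delta_n/\varepsilon)^{\varepsilon n}.\tag{B2}$$

Suppose that there are fewer bad indices, and let $\Lambda'$ be any $\delta_n$-perturbation. Sort its conserving quadruples by the largest index $j$ that they use. Because the elements of $\Lambda'$ are distinct, three entries determine the fourth. Hence $O(n^2)$ quadruples in total use their largest index more than once. For each $j$, those using it exactly once number at most $8\min(T_j,N^2)$. It follows that
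$$\mathcal E_{\delta_n}\le C(\varepsilon+1/n).$$

The failure of this inequality is a permutation-invariant event. When $n\delta_n\to0$, the bound (B2) decays faster than any exponential. So (B1) and the Borel–Cantelli lemma prove the first assertion.

*At the level spacing.* Cover $(0,\sqrt L]$ by at most $C_\eta n$ cells $(i\eta/n,(i+1)\eta/n]$. Under $\mathbb P_{\rm unif}$, the probability that fewer than $\varepsilon n$ cells are occupied is at most $2^{C_\eta n}(C\eta\varepsilon)^{n-1}$. For a small fixed $\varepsilon$, this remains summable after multiplication by the factor in (B1).

Almost surely, at least $\varepsilon n$ cells are therefore occupied for all large $n$. Move one momentum in each occupied cell to the right endpoint of that cell. The resulting set contains $\varepsilon n$ points of an arithmetic progression of length $C_\eta n$. Their pair sums take at most $2C_\eta n$ values. By Cauchy–Schwarz and the symmetry of $\Lambda'$, there are at least $(\varepsilon n)^4/(2C_\eta n)$ conserving quadruples. ∎
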